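\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A Nearly Tight Limit on Approximating Implicit SGD\\ by Inference Learning in Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference learning (IL) trains a network by inferring target activities and then moving each weight matrix toward its local target. Alonso et al.\ (2022) justified IL by relating it to implicit stochastic gradient descent (implicit SGD), whose update minimizes a proximal loss. Their analysis leaves open how near to that minimum an efficient inference phase can come. We determine the worst-case answer, up to logarithmic factors, for linear networks with $N$ layers, no biases, squared loss and mini-batch size 1. For every $\delta>0$, it is NP-hard to come within a factor $N^{1-\delta}$ of the minimal proximal loss. Under the randomized exponential time hypothesis, no polynomial-time algorithm attains a factor $o(N/\log^2 N)$. Conversely, we give a randomized polynomial-time inference phase which, followed by the normalized local weight update, attains a factor $O(N)$ for all widths, weights and learning rates. Exact minimization of the free energy, with positive precisions and nonnegative decay, has an unbounded factor already at depth three. Our upper bound rests on a random walk that proves, up to a constant, a constructive version of the strong polarization inequality with quadratic forms as weights.
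\end{abstract}

\section{Introduction}

Backpropagation (BP) computes a weight update directly from a gradient. The inference learning algorithm (IL), which comes from predictive coding models of the cortex \cite{rao,whittington}, first searches for neuron activities that the network ought to have produced. A local rule then changes the weights so that it does produce them. The quality of an IL update is therefore decided by this search, which is called the inference phase.

Alonso, Millidge, Krichmar and Neftci \cite{alonso} identified an objective for the search. With one data-point per iteration and the normalized least mean squares (NLMS) rule, both the new loss and the size of the weight change are functions of the target activities. Minimizing their weighted sum, the proximal loss, performs one step of implicit stochastic gradient descent (implicit SGD). They call this algorithm IL-prox, and they argue that minimizing the usual free energy is a close approximation to it. The argument compares stationarity conditions, using coefficients that depend on the activities being sought. It gives no bound on the proximal loss that an inference phase actually reaches. This raises a question: \textit{how closely can an efficient inference phase be guaranteed to approximate implicit SGD?}

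Linear networks look like the most favorable case. Their free energy is a convex quadratic, and a single data-point can be fitted in closed form. In this paper we show that even here the best guarantee deteriorates with the depth $N$, and we find the rate. For linear networks without biases, with squared loss and mini-batch size 1: 1) we prove that no polynomial-time algorithm approximates the minimal proximal loss within a factor $N^{1-\delta}$, or even $o(N/\log^2N)$, under standard complexity assumptions. 2) We construct a randomized polynomial-time implementation of IL-prox, called IL-walk, that attains a factor $O(N)$. 3) To analyze it, we prove a constructive geometric inequality about avoiding $N$ hyperplanes at once. 4) We show that free energy minimization with positive precisions and nonnegative decay attains no factor that depends on depth alone, however those coefficients are tuned.

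\section{Related Works}

The link between IL and implicit SGD is due to \cite{alonso} and was extended to unnormalized step sizes in \cite{alonso2}. We take from \cite{alonso} the expression of the proximal loss in terms of activities (lemma \ref{lem:nlms}). Later analyses of IL in linear networks concern the equilibrium of the free energy and the updates that it produces \cite{innocenti,oliviers}. Convergence and stability results for implicit SGD \cite{toulis,asi} assume that the proximal step, or that of a simpler model, is available. Proximal backpropagation \cite{frerix} takes implicit steps one layer at a time. We know of no earlier approximation guarantee or hardness result for the joint proximal step of a deep linear network.

Related hardness results have other sources of difficulty. Verifying ReLU networks is NP-hard \cite{katz}, and minimal weight modification has been studied through verification \cite{goldberger}. There the activation function supplies the discrete choices. The real structured singular value is hard to approximate \cite{fu}, but that result concerns prescribed scalar perturbations, whereas we may change every entry of every layer.

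Our problem is a sum of $N$ ratios of quadratic forms. Sums of ratios are NP-hard to optimize in general \cite{freund}. The closest approximation results that we know have one common numerator. Luo et al.\ \cite{luo} minimize a squared norm under $N$ concave quadratic constraints within a factor $O(N^2)$ by Gaussian rounding. Karnin et al.\ \cite{karnin} seek a hyperplane far from $N$ points. They prove constant-factor hardness, and they handle most of the points by reweighting them and randomly combining top singular vectors. Our algorithm shares this outline, but it must handle every term, and each term has its own numerator. Our lower bound uses a finely spaced pencil of hyperplanes, an idea suggested by the evenly spaced planar configurations that are extremal in \cite{luo,martinez}.

Finally, the strong polarization inequality states that for unit vectors $z_1,\dots,z_N$ some unit vector $u$ has $\sum_n\langle z_n,u\rangle^{-2}\le N^2$. It was conjectured by Ball and Frenkel and proved by Mart\'inez and Ortega-Moreno \cite{martinez}, by averaging over as many as $2^N$ critical points. Weighted and matrix-valued extensions followed \cite{galicer,ambrus}. We give up the sharp constant in exchange for an efficient sampler and numerators that are arbitrary positive semidefinite forms in $u$. The sampler repairs violated constraints at random, in the spirit of Moser and Tardos \cite{moser}. Its analysis uses two classical devices, a discrete form of Tanaka's local time estimate and a summation by parts from the theory of martingale inequalities \cite{garsia}. Our tuning of the precisions is a monotone iteration of the kind used in power control \cite{yates}.

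\section{Background and Notation}

\subsection{Notation}

\begin{table}[h]
\centering
\begin{tabular}{cl}
\toprule
Term & Description\\
\midrule
$W_n,\ \Delta_n$ & Weight matrix and its update, pre-synaptic layer $n=0,\dots,N-1$\\
$h_n$ & Feedforward activity, $h_0=x$ and $h_{n+1}=W_nh_n$\\
$\hat h_n$ & Target activity, $\hat h_0=x$\\
$e_{n+1}$ & Local error, $e_{n+1}=\hat h_{n+1}-W_n\hat h_n$\\
$P,\ P^*$ & Rescaled proximal loss and its minimum\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

Table \ref{tab:notation} lists our notation. An \textit{instance} consists of matrices $W_0,\dots,W_{N-1}$, an input $x\ne0$, a target $y$ and a learning rate $\alpha>0$, all rational. Running time is measured against the bit length of the instance. Matrix norms are Frobenius norms unless marked otherwise. We assume $h_N\neq y$, since otherwise the zero update is optimal.

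\subsection{Generalized Inference Learning}

In a linear network with squared loss, generalized IL (G-IL) \cite{alonso} chooses targets by minimizing
\begin{equation}\label{eq:F}
F=\frac12\|y-\hat h_N\|^2+\sum_{n=1}^N\frac{\gamma_n}{2}\|e_n\|^2+\sum_{n=1}^{N-1}\frac{\gamma_n^{decay}}{2}\|\hat h_n\|^2 .
\end{equation}
We call the $\gamma_n$ precisions. The weights are then changed by $\Delta_n=\alpha_ne_{n+1}\hat h_n^T$. The NLMS rule is the choice $\alpha_n=\|\hat h_n\|^{-2}$.

\section{Theoretical Results}

\subsection{Approximate Implicit Gradient Descent}

The implicit SGD update is a global minimizer of the proximal loss, which we multiply by $2\alpha$:
\begin{equation}\label{eq:P}
P(\Delta)=\alpha\,\|y-(W_{N-1}+\Delta_{N-1})\cdots(W_0+\Delta_0)x\|^2+\sum_{n=0}^{N-1}\|\Delta_n\|^2 .
\end{equation}
The minimum $P^*$ is attained because $P$ is continuous and coercive. It is positive because $h_N\ne y$.

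\begin{definition}
An algorithm has \emph{ratio} $\rho(N)$ if, on every instance of depth $N$, it returns an update with $P(\Delta)\le\rho(N)P^*$. A randomized algorithm must do so with probability at least $2/3$.
\end{definition}

Under the NLMS rule, the proximal loss becomes
\begin{equation}\label{eq:act}
P=\alpha\|y-\hat h_N\|^2+\sum_{n=0}^{N-1}\frac{\|e_{n+1}\|^2}{\|\hat h_n\|^2}.
\end{equation}
The denominators distinguish this from \eqref{eq:F}. A large activity makes the next weight change cheap, even if that activity has no effect on the current output. The free energy does not reward such activities.

\begin{proposition}\label{prop:gil}
For every integer $c\ge1$ there is an instance of depth 3 and width 2 with the following property. For all $\gamma_n>0$, all $\gamma_n^{decay}\ge0$ and all step sizes $\alpha_n$, the G-IL update computed from the exact minimizer of $F$ has $P(\Delta)\ge (c^2/50)P^*$.
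\end{proposition}

The proof is in appendix \ref{app:gil}. The gradients of $F$ and $P/(2\alpha)$ can still be matched at a given point, which is the approach of \cite{alonso}. Differentiating \eqref{eq:act} shows that the values $\gamma_n=1/(\alpha\|\hat h_{n-1}\|^2)$ and $\gamma_n^{decay}=-\|e_{n+1}\|^2/(\alpha\|\hat h_n\|^4)$ do so. (These differ from the coefficients printed in \cite{alonso}, which we do not use.) The decay is then negative wherever the error is nonzero, and the coefficients depend on the unknown solution.

\subsection{Main Results}

One might hope that a better rule for the coefficients, or a different inference phase altogether, would close the gap. Our first result limits all efficient attempts. The randomized exponential time hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT in time $O(2^{cM})$. Here $M$ is the number of variables plus clauses. By the sparsification lemma \cite{ipz}, this is equivalent to the usual form that counts only variables.

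\begin{theorem}[Lower bound]\label{thm:lower}
Fix any rational $\alpha>0$ and any $\delta>0$.
\begin{enumerate}
\item[(i)] If a deterministic polynomial-time algorithm has ratio $N^{1-\delta}$, then $\mathrm{P}=\mathrm{NP}$. If a randomized one does, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[(ii)] Under randomized ETH, no randomized polynomial-time algorithm has ratio $o(N/\log^2N)$.
\end{enumerate}
Both statements hold already for networks with scalar input, target $y=0$, width at most $2N$, and weights whose numerators and denominators are bounded by a polynomial in $N$.
\end{theorem}

The proof is in appendix \ref{app:lower}. In the networks that we build, the update to the first layer selects a real vector $v$. Each later layer must cancel an error using a pre-synaptic activity whose size is essentially one affine function of $v$. By \eqref{eq:act}, that layer is expensive when $v$ is near the zero set of this function. We place about $K$ such zero sets across each region in which $v$ fails to encode a satisfying assignment. A satisfying assignment pays a constant per layer, and so pays $O(K)$ per region. A vector inside one of the regions pays order $K^2$ in a single layer.

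Our second result shows that the exponent in theorem \ref{thm:lower} is exact. It uses algorithm \ref{alg:il}, which works with states $u=(s,u_1,\dots,u_N)$. Here $u_n$ is an activity of layer $n$, and the scalar $s$ multiplies both $x$ and $y$. Put $u_0=sx$ and define the quadratic forms
\begin{align*}
a_0(u)&=\|u_1-W_0u_0\|^2+\alpha\|x\|^2\|sy-u_N\|^2,\\
a_n(u)&=\|u_{n+1}-W_nu_n\|^2\quad(1\le n<N),\qquad\qquad b_n(u)=\|u_n\|^2\quad(0\le n<N).
\end{align*}
For positive weights $\omega_0,\dots,\omega_{N-1}$, let
\[
F_\omega(u)=\sum_{n=0}^{N-1}\omega_na_n(u),\qquad \lambda_n(\omega)=\max_{F_\omega(u)\le1}\omega_nb_n(u).
\]
At $s=1$, $F_\omega$ is a multiple of the free energy \eqref{eq:F} with no decay and $\gamma_{n+1}=\omega_n/(\alpha\|x\|^2\omega_0)$. The \textit{gain} $\lambda_n$ measures how strongly one unit of free energy can excite layer $n$.

\begin{algorithm}[h]
\DontPrintSemicolon
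\tcp{Tune Precisions ($B$ is the polynomial bound of lemma \ref{lem:range})}
$\omega\leftarrow(1,\dots,1)$\;
\For{$NB+1$ rounds}{
For each $n$, find a state $z_n$ with $F_\omega(z_n)\le1$ and $\mu_n:=\omega_nb_n(z_n)\ge\lambda_n(\omega)/2$\;
Record $(\omega,z,\mu)$, then double $\omega_n$ for one $n$ that minimizes $\mu_n$\;
}
Keep the record with the largest $\min_n\mu_n$\;
\tcp{Infer Targets}
Define $t_n(u)=\langle (z_n)_n,u_n\rangle/b_n(z_n)$, where $(z_n)_n$ is the activity of layer $n$ in $z_n$\;
Run algorithm \ref{alg:walk} to get $u$, and set $\hat h_n\leftarrow u_n/s$\;
\tcp{Apply the NLMS Rule}
$\Delta_n\leftarrow e_{n+1}\hat h_n^T/\|\hat h_n\|^2$\;
\caption{IL-walk}\label{alg:il}
\end{algorithm}

\begin{algorithm}[h]
\DontPrintSemicolon
$D_n\leftarrow\sum_m t_n(z_m)^2$,\quad $\tau_n\leftarrow 1/(4\sqrt{D_n})$,\quad $\eta\leftarrow1/(16\lceil\sqrt N\,\rceil)$,\quad $p\leftarrow\eta^2/N$,\quad $u\leftarrow0$\;
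\While{true}{
\eIf{$|t_n(u)|<\tau_n$ for some $n$}{
\tcp{Repair Step}
$u\leftarrow u\pm\eta z_n$ for the least such $n$, with a fair random sign\;
}{
\tcp{Free Step}
With probability $p$, return $u$\;
$u\leftarrow u\pm\eta z_m$ for a uniformly random $m$, with a fair random sign\;
}}
\caption{Repair walk}\label{alg:walk}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
On every instance, IL-walk runs in expected polynomial time and returns an update with
\[
\E\,P(\Delta)\le10^4\,N\,P^*.
\]
In particular, a randomized polynomial-time algorithm has ratio $O(N)$.
\end{theorem}

The proof is in appendix \ref{app:upper}. The tuning loop raises every gain to order $1/P^*$. It leaves $N$ states of low energy, each of which excites one layer. These must be merged into one state that excites all layers. A Gaussian combination is unsuitable, because the inverse square of a Gaussian has infinite mean. The repair walk avoids this problem, as the next theorem shows.

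\begin{theorem}\label{thm:walk}
Let $z_0,\dots,z_{N-1}\in\R^d$, and let $t_0,\dots,t_{N-1}$ be linear functionals with $t_n(z_n)=1$ and $|t_n(z_m)|\le2$ for all $n,m$. Algorithm \ref{alg:walk} stops after $O(N^2)$ steps in expectation. Its output $u$ has all $t_n(u)\ne0$, and for every $n$ and every positive semidefinite quadratic form $a$,
\[
\E\,\frac{a(u)}{t_n(u)^2}\le1250\sum_{m=0}^{N-1}a(z_m).
\]
\end{theorem}

The proof is in appendix \ref{app:walk}. For unit vectors $z_n$ and positive semidefinite matrices $A_n$, the choice $t_n=\langle z_n,\cdot\rangle$ gives
\[
\E\sum_n\frac{u^TA_nu}{\langle z_n,u\rangle^2}\le1250\,N\,\Big\|\sum_nA_n\Big\|_{op}.
\]
With $A_n=I$, this is the strong polarization inequality up to its constant.

\section{Limitations}

Our bounds concern the worst case for one update, measured by the value of the proximal loss. They do not measure distance to the exact implicit update or the outcome of a training run. The hard networks have very uneven weights, and we do not claim that training produces such networks. The upper bound is proved only for linear networks without biases, with squared loss and one data-point. IL-walk has a local weight update, but its inference phase is not local. We have not optimized its constants or tested it in simulations. A factor $\log^2N$ separates theorem \ref{thm:lower}(ii) from theorem \ref{thm:upper}.

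\section{Discussion}

The framework of \cite{alonso} turns an implicit SGD step into a search over activities. We have measured how far this can be turned into a guarantee for efficient algorithms. In linear networks, under the stated complexity assumptions, the best polynomial-time ratio grows linearly with depth up to logarithmic factors. The lower bound applies to every learning rule, local or not. The upper bound is reached by choosing targets and applying the NLMS rule, so the two-phase structure of IL costs essentially nothing. Choosing the targets by minimizing the usual free energy, however, can cost an unbounded factor. It remains open whether a local inference dynamics can attain ratio $O(N)$, and which conditions on the weights permit a constant ratio.

\section{Broader Impacts}

This paper proves complexity bounds for an optimization step. We foresee no direct societal consequences.

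\begin{thebibliography}{99}\small
\bibitem{alonso} N. Alonso, B. Millidge, J. Krichmar and E. Neftci. A theoretical framework for inference learning. arXiv:2206.00164, 2022.
\bibitem{alonso2} N. Alonso, J. Krichmar and E. Neftci. Understanding and improving optimization in predictive coding networks. arXiv:2305.13562, 2023.
\bibitem{ambrus} G. Ambrus. Isotropic decompositions via inverse eigenvectors. arXiv:2607.26048, 2026.
\bibitem{asi} H. Asi and J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. \textit{SIAM J. Optim.}, 2019.
\bibitem{frerix} T. Frerix, T. M\"ollenhoff, M. Moeller and D. Cremers. Proximal backpropagation. \textit{ICLR}, 2018.
\bibitem{freund} R. Freund and F. Jarre. Solving the sum-of-ratios problem by an interior-point method. \textit{J. Global Optim.}, 2001.
\bibitem{fu} M. Fu. The real structured singular value is hardly approximable. \textit{IEEE Trans. Automat. Control}, 1997.
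\bibitem{galicer} D. Galicer, O. Ortega-Moreno and D. Pinasco. Strong polarization and entropy. arXiv:2606.02567, 2026.
\bibitem{garsia} A. Garsia. \textit{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem{goldberger} B. Goldberger, G. Katz, Y. Adi and J. Keshet. Minimal modifications of deep neural networks using verification. \textit{LPAR}, 2020.
\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \textit{J. Comput. Syst. Sci.}, 2001.
\bibitem{innocenti} F. Innocenti, E. M. Achour, R. Singh and C. Buckley. Only strict saddles in the energy landscape of predictive coding networks? \textit{NeurIPS}, 2024.
\bibitem{karnin} Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358, 2011.
\bibitem{katz} G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. \textit{CAV}, 2017.
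\bibitem{luo} Z.-Q. Luo, N. Sidiropoulos, P. Tseng and S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. \textit{SIAM J. Optim.}, 2007.
\bibitem{martinez} \'A. D. Mart\'inez and O. Ortega-Moreno. Polarization problems and Coxeter systems. arXiv:2605.28744, 2026.
\bibitem{moser} R. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \textit{J. ACM}, 2010.
\bibitem{oliviers} G. Oliviers, E. Lominadze and R. Bogacz. Understanding sample efficiency in predictive coding. arXiv:2605.11911, 2026.
\bibitem{rao} R. Rao and D. Ballard. Predictive coding in the visual cortex: a functional interpretation of some extra-classical receptive-field effects. \textit{Nature Neuroscience}, 1999.
\bibitem{toulis} P. Toulis and E. Airoldi. Asymptotic and finite-sample properties of estimators based on stochastic gradients. \textit{Ann. Statist.}, 2017.
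\bibitem{whittington} J. Whittington and R. Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. \textit{Neural Computation}, 2017.
\bibitem{yates} R. Yates. A framework for uplink power control in cellular radio systems. \textit{IEEE J. Sel. Areas Commun.}, 1995.
\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{The Proximal Loss as a Sum of Ratios}

Call a state $u$ \textit{admissible} if $b_n(u)>0$ for all $0\le n<N$. In particular, its coordinate $s$ is nonzero. For such a state define
\[
R(u)=\sum_{n=0}^{N-1}\frac{a_n(u)}{b_n(u)}.
\]
This quantity is unchanged when $u$ is multiplied by a nonzero scalar. The following lemma restates the NLMS results of \cite{alonso}.

\begin{lemma}\label{lem:nlms}
If $u$ is admissible, the NLMS update for the targets $\hat h_n=u_n/s$ has $P(\Delta)=R(u)$. Conversely, let $\Delta$ be any update, and let $\hat h_n$ be the feedforward activities of the updated network. If $u=(1,\hat h_1,\dots,\hat h_N)$ is admissible, then $R(u)\le P(\Delta)$.
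\end{lemma}

\begin{proof}
At $s=1$, $R$ is the right side of \eqref{eq:act}. The updated network has activities $\hat h_n$ exactly when $\Delta_n\hat h_n=e_{n+1}$ for all $n$. This equation forces $\|\Delta_n\|\ge\|e_{n+1}\|/\|\hat h_n\|$. The NLMS update solves the equation and attains the bound.
\end{proof}

Note also that $F_\omega$ is positive definite. If $F_\omega(u)=0$, then $u_n=sh_n$ for all $n$ and $s(y-h_N)=0$, so $u=0$. The gains $\lambda_n(\omega)$ are therefore finite and positive.

\subsection{Free Energy Minimization Has an Unbounded Ratio}\label{app:gil}

\begin{proof}[Proof of proposition \ref{prop:gil}]
Take $x=1$, $y=2$, $\alpha=1$ and
\[
W_0=\begin{pmatrix}1\\0\end{pmatrix},\qquad W_1=\begin{pmatrix}1&0\\0&c^2\end{pmatrix},\qquad W_2=\begin{pmatrix}1&0\end{pmatrix}.
\]
Replacing the zero entries of $W_0$ and $W_2$ by $1/c$ gives output $2$. Hence $P^*\le2/c^2$.

The second coordinates of $\hat h_1$ and $\hat h_2$ enter $F$ only through a positive definite quadratic form in these two numbers. They therefore vanish at the minimizer, and so do the second coordinates of $e_1$ and $e_2$. Thus G-IL changes only the upper left entry of each matrix. If one of these entries changes by more than $1/5$, then $P>1/25$. Otherwise the output is at most $(6/5)^3=1.728$, and $P\ge0.272^2>1/25$.
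\end{proof}

\section{Ratios Well Below the Depth Are Intractable}\label{app:lower}

\subsection{From Formulas to Linear Tests}

Take a 3-CNF formula with $\nu$ variables, and let $M$ be the number of variables plus clauses. Fix an integer $K\ge2$. We define $M$ pairs $(\ell,\ell')$ of linear forms in $(s,v)\in\R\times\R^\nu$.
\begin{itemize}
\item Variable $i$ has the pair $(2v_i+s,\ 2v_i-s)$.
\item Each clause has the pair $(s,\ 2\sigma(v)+3s)$. Here $\sigma(v)$ is the sum of its three literals, each written as $v_i$ or $-v_i$.
\end{itemize}
For each pair and each $k\in\{0,\dots,K\}$ we form a \textit{test}, which consists of a \textit{probe} $g$ and a \textit{residue} $r$:
\[
g=\Big(1-\frac kK\Big)\ell+\frac kK\,\ell',\qquad r=\ell-\ell'.
\]
Number the tests $(g_j,r_j)$ by $j=1,\dots,J$, where $J=M(K+1)$. The coefficients of each probe and each residue have absolute sum at most $9$.

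\begin{lemma}\label{lem:tests}
(a) If the formula is satisfiable, there is $v\in\{\pm1\}^\nu$ such that $|g_j|\ge1$ and $|r_j|\le8$ at $(1,v)$ for all $j$.

(b) If it is unsatisfiable, then at every $(s,v)$ with $s\ge1/2$ some test has $r_j\ge1/2$ and $|g_j|\le r_j/(2K)$.
\end{lemma}

\begin{proof}
(a) Let $v$ be a satisfying assignment, with $+1$ for true. Each pair takes one of the values $(3,1)$, $(-1,-3)$, $(1,1)$, $(1,5)$ or $(1,9)$. The claim follows.

(b) We first find a pair with $\ell\ge0\ge\ell'$ and $\ell-\ell'\ge s$. If $|v_i|\le s/2$ for some $i$, the pair of variable $i$ will do. Otherwise the signs of $v$ falsify some clause. That clause has $\sigma(v)<-3s/2$, so its pair will do. The probes of the chosen pair run from $\ell$ to $\ell'$ in steps of $(\ell-\ell')/K$. One of them lies within half a step of zero.
\end{proof}

\subsection{From Linear Tests to Networks}

Let $N=J+3$ and $\epsilon=1/(1000NK^3)$. Take $x=1$ and $y=0$. For $n\ge1$ we write the activity of layer $n$ as $Q_n\zeta_n$, where $Q_n$ is a fixed diagonal matrix. We call the entries of $\zeta_n$ \textit{registers}.
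\begin{itemize}
\item Layer $1$ has registers $(s,v)$, and $Q_1=\mathrm{diag}(\epsilon,\epsilon^2,\dots,\epsilon^2)$.
\item Each of the layers $2,\dots,J+2$ has $J$ probe registers and $J$ residue registers. The entries of $Q_n$ equal $\epsilon$, with two exceptions for each $j$: probe $j$ has entry $1$ in layer $j+1$, and residue $j$ has entry $\epsilon^2$ in layer $j+2$.
\item The output layer $N$ has only the $J$ residue registers, and $Q_N=\epsilon I$.
\end{itemize}
Let $A$ be the matrix of the map $(s,v)\mapsto(g_1,\dots,g_J,r_1,\dots,r_J)$, and let $\Pi$ select the residue registers. The weights are
\begin{gather*}
W_0=(\epsilon,0,\dots,0)^T,\qquad W_1=Q_2AQ_1^{-1},\\
W_n=Q_{n+1}Q_n^{-1}\quad(2\le n\le J+1),\qquad W_{J+2}=Q_N\Pi Q_{J+2}^{-1}.
\end{gather*}
Thus $W_1$ evaluates the tests, and the later matrices copy registers forward. In an updated network with activities $\hat h_n$, the matrix $\Delta_n$ adds $Q_{n+1}^{-1}\Delta_n\hat h_n$ to the registers of layer $n+1$. The width is at most $2N$. Since $K\le N$, all numerators and denominators are bounded by a polynomial in $N$.

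\begin{lemma}\label{lem:gap}
Let $\alpha\ge1$. If the formula is satisfiable, then $P^*\le65J\epsilon^4$. If it is unsatisfiable, then $P^*>K^2\epsilon^4$.
\end{lemma}

\begin{proof}
\textbf{Satisfiable formulas.} Take $v$ from lemma \ref{lem:tests}(a). Let $\Delta_0=(0,\epsilon^2v)^T$, so that layer $1$ holds $(1,v)$. For each $j$, give $\Delta_{j+1}$ the single entry $-\epsilon^2r_j/g_j$, on the connection from probe $j$ to residue $j$. This sets residue $j$ to zero and affects no other register. Leave $W_1$ and $W_{J+2}$ unchanged. The output is $0$, so $P\le\epsilon^4(\nu+64J)\le65J\epsilon^4$.

\textbf{Unsatisfiable formulas.} Suppose that $P(\Delta)\le K^2\epsilon^4$. Then $\|\Delta_n\|\le K\epsilon^2$ for all $n$, and $\|\hat h_N\|\le K\epsilon^2$. The registers of layer $1$ satisfy $|s-1|\le K\epsilon\le1/2$ and $|v_i|\le K$. From now on $g_j$ and $r_j$ denote values at this point $(s,v)$. They are at most $9K$ in absolute value.

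For $n\ge1$, the matrix $\Delta_n$ changes each register by at most $K\epsilon\|\hat h_n\|$. The only exception is that $\Delta_{j+1}$ may change residue $j$ by up to $K\|\hat h_{j+1}\|$. Put $\kappa=10NK^2\epsilon=1/(100K)$ and $g_{J+1}=0$. We claim that
\begin{equation}\label{eq:ind}
\|\hat h_n\|\le|g_{n-1}|+3\kappa\le10K\qquad(2\le n\le J+2).
\end{equation}
We have $\|\hat h_1\|\le\epsilon+K\epsilon^2\le10K$. Assume that layers $1,\dots,n-1$ all have norm at most $10K$. Up to layer $n$, the non-exceptional changes to any one register then total at most $\kappa$. An exceptional change is at most $10K^2$. Hence in layer $n$ each probe register $j$ is within $\kappa$ of $g_j$, and every register is at most $9K+10K^2+\kappa\le20K^2$ in absolute value. Only probe $n-1$ can have a scale larger than $\epsilon$ in this layer. Using $\sqrt{2J}\le N$, we obtain
\[
\|\hat h_n\|\le|g_{n-1}|+\kappa+20K^2\epsilon\sqrt{2J}\le|g_{n-1}|+3\kappa .
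\]
This proves \eqref{eq:ind} by induction.

Now take $j$ from lemma \ref{lem:tests}(b). By \eqref{eq:ind}, residue $j$ reaches the output layer with value at least
\[
r_j-\kappa-K(|g_j|+3\kappa)\ge\frac{r_j}{2}-4K\kappa\ge\frac14-\frac1{25}>\frac15 .
\]
But $\|\hat h_N\|\le K\epsilon^2$ bounds every output register by $K\epsilon<1/5$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
Since $y=0$, replacing $x=1$ by an integer $X$ has the same effect on $P$ as replacing $\alpha$ by $\alpha X^2$. We may therefore assume $\alpha\ge1$. As $K\ge2$ and $N\le3MK$, the two thresholds in lemma \ref{lem:gap} have quotient
\[
\frac{K^2}{65M(K+1)}\ge\frac{K}{100M}\ge\frac{N}{300M^2}.
\]
So an algorithm with $\rho(N)\le N/(300M^2)$ decides satisfiability: run it, evaluate $P(\Delta)$ exactly, and accept if $P(\Delta)\le K^2\epsilon^4$. This takes time polynomial in $N$.

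For (i), take $K=(300M^2)^{\lceil1/\delta\rceil}$. Then $N$ is polynomial in $M$, and $N^{1-\delta}\le N/(300M^2)$.

For (ii), fix any rational $c>0$ and take $K=2^{\lceil cM\rceil}$. Then $\log_2N\ge cM$, so a ratio $o(N/\log^2N)$ is at most $N/(300M^2)$ for all large $M$. This decides 3-SAT in time $2^{O(cM)}$, with an implied constant that does not depend on $c$. Since $c$ is arbitrary, randomized ETH fails.
\end{proof}

\section{The Repair Walk Avoids All Hyperplanes}\label{app:walk}

\begin{proof}[Proof of theorem \ref{thm:walk}]
We have $1\le D_n\le4N$, so $2\eta\le\tau_n$ for all $n$. In particular, no step changes $t_n$ by more than $\tau_n$.

For the analysis, let the last free step make its move after its output has been recorded. Let $T\le\infty$ be the number of steps. Step $k$, for $0\le k<T$, leads from $u^k$ to $u^{k+1}$, and we put $u^k=u^T$ for $k>T$. Let $\mathcal F_k$ be the history before step $k$. It determines whether $k<T$ and whether step $k$ is free. The sequence $u^k$ is a martingale with bounded increments. In the first two parts of the proof, the starting point $u^0$ is an arbitrary fixed vector.

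\textbf{The number of steps.} Fix a finite horizon $H$. Let $q_m$ be $\eta^2$ times the expected number of steps $k<\min(T,H)$ that move with index $m$. Let $q=\max_mq_m$, which is finite. Martingale increments are orthogonal, so
\[
\E\big(t_n(u^H)-t_n(u^0)\big)^2=\sum_mq_m\,t_n(z_m)^2\le qD_n .
\]
For any convex $L$-Lipschitz function $\phi:\R\to\R$, it follows that
\begin{equation}\label{eq:tanaka}
\E\sum_{k<H}\E\big[\phi(t_n(u^{k+1}))-\phi(t_n(u^k))\,\big|\,\mathcal F_k\big]\le L\sqrt{qD_n}.
\end{equation}
By Jensen's inequality every term on the left is nonnegative, so we may discard any of them.

Take the even function $\phi$ that equals $t^2$ on $[-2\tau_n,2\tau_n]$ and continues along its tangents outside. It has $L=4\tau_n=D_n^{-1/2}$. A repair step with index $n$ starts at $|t_n|<\tau_n$ and changes $t_n$ by $\pm\eta$, so its term in \eqref{eq:tanaka} equals $\eta^2$. Repair steps therefore contribute at most $\sqrt q$ to $q_n$.

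Each free step ends the walk with probability $p$, so the expected number of free steps is at most $1/p$. They contribute at most $\eta^2/(Np)=1$ to $q_n$. Hence $q\le1+\sqrt q$, which gives
\begin{equation}\label{eq:q}
\sqrt q\le1.62,\qquad q\le3 .
\end{equation}
These bounds do not depend on $H$. Letting $H\to\infty$ yields $\E T\le3N/\eta^2=O(N^2)$. The walk thus stops almost surely, and its output has $|t_n|\ge\tau_n>0$ for all $n$.

\textbf{The time spent near a hyperplane.} Now take the even function $\phi$ with $\phi''(t)=1/\max(t^2,\tau_n^2)$. It has $L=2/\tau_n=8\sqrt{D_n}$. Consider a free step that starts at $t_n=t$, so that $|t|\ge\tau_n$. It changes $t_n$ by a symmetric random amount $\xi$ with
\[
|\xi|\le\tau_n\le|t|,\qquad \E\xi^2=\eta^2D_n/N=pD_n .
\]
Between $t-|\xi|$ and $t+|\xi|$ we have $\phi''\ge1/(4t^2)$. By Taylor's theorem, the term of this step in \eqref{eq:tanaka} is at least $pD_n/(8t^2)$. Define
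\[
Y_k=\begin{cases}p/t_n(u^k)^2&\text{if $k<T$ and step $k$ is free,}\\0&\text{otherwise.}\end{cases}
\]
Then \eqref{eq:tanaka} and \eqref{eq:q} give $\E\sum_{k<H}Y_k\le64\sqrt q\le104$. This holds for every $H$ and every starting point. Given $\mathcal F_j$, on the event $j<T$, the remaining process is the same walk started at $u^j$. Therefore
\begin{equation}\label{eq:future}
\E\Big[\sum_{k\ge j}Y_k\,\Big|\,\mathcal F_j\Big]\le104\qquad\text{for every }j.
\end{equation}

\textbf{The numerator.} Now let $u^0=0$. Since $\sqrt a$ is a seminorm, $\sqrt{a(u^k)}$ is a nonnegative submartingale. By orthogonality and \eqref{eq:q},
\[
\E\,a(u^H)=\sum_mq_m\,a(z_m)\le3\sum_ma(z_m).
\]
Put $X_k=\max_{j\le k}a(u^j)$, so that $X_0=0$. Doob's $L^2$ maximal inequality and monotone convergence give $\E X_\infty\le12\sum_ma(z_m)$.

A free step $k$ outputs $u^k$ with conditional probability $p$. The output $u$ therefore satisfies
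\[
\E\,\frac{a(u)}{t_n(u)^2}=\E\sum_ka(u^k)Y_k\le\E\sum_kX_kY_k=\sum_{j\ge1}\E\Big[(X_j-X_{j-1})\sum_{k\ge j}Y_k\Big].
\]
All terms are nonnegative, which justifies the rearrangement. The factor $X_j-X_{j-1}$ is $\mathcal F_j$-measurable. By \eqref{eq:future}, the right side is at most $104\,\E X_\infty\le1248\sum_ma(z_m)$.
\end{proof}

\section{IL-walk Has a Ratio Linear in the Depth}\label{app:upper}

\subsection{Near-Optimal Targets of Bounded Range}

The following lemma is needed only to bound the number of tuning rounds.

\begin{lemma}\label{lem:range}
There is an admissible state $u^*$ with $R(u^*)\le2P^*$ and $2^{-B}\le b_n(u^*)\le1$ for all $n$. Here $B$ is an integer given by a fixed polynomial in the bit length of the instance.
\end{lemma}

\begin{proof}
Write poly for quantities bounded by a fixed polynomial in the bit length. The number $P(0)$ is a positive rational of polynomial bit length, so $2^{-\mathrm{poly}}\le P(0)\le2^{\mathrm{poly}}$. Put
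\[
r_0=1+\sqrt{P(0)},\qquad G=\|x\|\prod_n(\|W_n\|+r_0),\qquad\Lambda=2r_0+2\alpha NG(\|y\|+G).
\]
All three are at most $2^{\mathrm{poly}}$. On the ball $\sum_n\|\Delta_n\|^2\le r_0^2$, all activities have norm at most $G$, and the product rule shows that $P$ is $\Lambda$-Lipschitz. A minimizer $\Delta^*$ has norm at most $\sqrt{P^*}\le r_0-1$. Hence $P(0)\le P^*+\Lambda\sqrt{P^*}$, which implies $P^*\ge2^{-\mathrm{poly}}$.

Let $\beta=\min(1,P^*/\Lambda)/N$. We modify $\Delta^*$ one layer at a time, starting at the input. Given the current activity $\hat h_n\ne0$, choose a unit vector $w$ with $\langle w,(W_n+\Delta_n^*)\hat h_n\rangle\ge0$. Add $\beta w\hat h_n^T/\|\hat h_n\|$ to $\Delta_n^*$. Then $\|\hat h_{n+1}\|\ge\beta\|\hat h_n\|$.

The total modification has norm at most $N\beta\le1$. It stays in the ball and raises $P$ by at most $\Lambda N\beta\le P^*$. All activity norms lie between $\beta^N\|x\|\ge2^{-\mathrm{poly}}$ and $G$. Apply lemma \ref{lem:nlms}, and rescale the resulting state so that $\max_nb_n=1$.
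\end{proof}

\subsection{Tuning Makes Every Gain Large}

\begin{lemma}\label{lem:tune}
The tuning loop of algorithm \ref{alg:il} takes polynomial time, and the record that it keeps has $\min_n\mu_n\ge1/(8P^*)$.
\end{lemma}

\begin{proof}
There are polynomially many rounds, and each $\omega_n$ is a power of two not exceeding $2^{NB+1}$. Finding $z_n$ is a symmetric generalized eigenvalue problem with rational data, to be solved to constant relative accuracy. This takes polynomial time. For example, an exact $LDL^T$ factorization and a rational rescaling give coordinates in which $F_\omega$ is within a factor $1.1$ of the squared Euclidean norm. One can then run the power method from each coordinate vector for a logarithmic number of iterations, and rescale the best result by a rational number.

Take $u^*$ from lemma \ref{lem:range}, and consider the condition
\begin{equation}\label{eq:inv}
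\omega_nb_n(u^*)\le1\qquad\text{for all }n.
\end{equation}
It holds at the start. Whenever it holds,
\[
F_\omega(u^*)=\sum_n\frac{a_n(u^*)}{b_n(u^*)}\,\omega_nb_n(u^*)\le R(u^*)\le2P^*.
\]
The definition of the gain then gives
\[
\omega_nb_n(u^*)\le\lambda_n(\omega)F_\omega(u^*)\le4P^*\mu_n\qquad\text{for all }n.
\]
Call a round bad if $\min_n\mu_n<1/(8P^*)$. If \eqref{eq:inv} holds at the start of a bad round, the index to be doubled has $\omega_nb_n(u^*)<1/2$. So \eqref{eq:inv} still holds after that round.

If all $NB+1$ rounds were bad, then \eqref{eq:inv} would hold at the end, and every $\omega_n$ would be at most $2^B$. This is impossible after $NB+1$ doublings. Hence some round is not bad, and the record that is kept is at least as good as that round's.
\end{proof}

\subsection{The Proximal Loss of the Update}

\begin{proof}[Proof of theorem \ref{thm:upper}]
Let $(\omega,z,\mu)$ be the record that is kept. By construction $t_n(z_n)=1$. The Cauchy--Schwarz inequality gives
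\begin{equation}\label{eq:cs}
\mu_n\,t_n(u)^2\le\omega_nb_n(u)\qquad\text{for every state }u.
\end{equation}
Since $F_\omega(z_m)\le1$, this implies $t_n(z_m)^2\le\lambda_n(\omega)/\mu_n\le2$. Theorem \ref{thm:walk} therefore applies. By \eqref{eq:cs}, its output $u$ is admissible.

Using lemma \ref{lem:nlms}, then \eqref{eq:cs} and lemma \ref{lem:tune}, we get
\[
P(\Delta)=\sum_n\frac{\omega_na_n(u)}{\omega_nb_n(u)}\le8P^*\sum_n\frac{\omega_na_n(u)}{t_n(u)^2}.
\]
Apply theorem \ref{thm:walk} to the $n$th term with the form $a=\omega_na_n$, and sum over $n$:
\[
\E\,P(\Delta)\le10^4P^*\sum_m\sum_n\omega_na_n(z_m)=10^4P^*\sum_mF_\omega(z_m)\le10^4NP^*.
\]

Every state of the walk is $\eta$ times an integer combination of the rational vectors $z_m$. The repair condition is the rational test $16D_nt_n(u)^2<1$. The expected running time is therefore polynomial. Finally, abort the algorithm and return $\Delta=0$ once it has used twelve times a polynomial bound on its expected time. By Markov's inequality, with probability at least $1-\frac1{12}-\frac14=\frac23$ it finishes and returns an update with $P(\Delta)\le4\cdot10^4NP^*$.
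\end{proof}

\end{document}
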